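# Counting Ties: The Online Sample Complexity of Reinforcement Learning from Confounded Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data with unobserved confounders do not identify a Markov decision process, but they constrain it. Existing methods turn these constraints into value bounds that shape or prune online learning. It has been unclear how much exploration the data can save, and whether value bounds capture the saving. We answer both questions with one quantity. The *tie number* $\tau$ of the data is the largest number of near-ties between actions that can occur at once in a compatible environment. For every collection of datasets, we show that an $\varepsilon$-optimal policy can be learned from $\tilde O(H^2\tau/\varepsilon^2)$ episodes, plus a term of order $1/\varepsilon$ that is polylogarithmic in the number of states. For every collection, $\Omega(\tau/\varepsilon^2)$ episodes are necessary if unrecorded states may exist and a small constant fraction of the data is discounted. Learners that keep only value bounds can need exponentially more episodes. To our knowledge, this is the first dataset-by-dataset characterization of what confounded data are worth to an online learner in a Markov decision process.

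## 1 Introduction

Logged experience can spare a reinforcement learning agent much of its exploration. The logs, however, often come from demonstrators who saw something that the agent cannot see. Their actions are then confounded with their outcomes, and no amount of such data identifies the effects of the agent's own actions.

Partial identification offers a way forward. Li, Zhang and Bareinboim (2025) derive an upper bound on the optimal value from confounded datasets and use it as a shaping potential. Their regret bound saves a factor of the horizon on some state-action pairs, but remains a sum over all pairs. Sharper analyses of shaping count only the pairs that the value bounds fail to exclude (Gupta et al., 2022; Reboul and Halconruy, 2025). These results describe what particular methods gain. They do not say how many online episodes the *best* learner needs once it holds the data.

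This paper shows that the answer depends on how many decisions can be close *at the same time*. That number can stay constant while the number of unexcluded actions grows without bound. Our contributions are the following.

- We define the tie number $\tau$ of confounded data (Def. 3.2). An exchange lemma (Lem. 3.4) shows that any number of policies can be tested through a set of actions whose size depends on $\tau$ and not on the number of states.
- We give a learner that needs $\tilde O(H^2\tau/\varepsilon^2)$ episodes to leading order (Thm. 4.4). It uses no simulator, coverage assumption or function class.
- We prove a lower bound linear in $\tau$ for every dataset (Thm. 5.1). A single demonstrator always leaves $\tau$ at its maximum (Corol. 5.3), whereas two can reduce it to a constant (Example 2).

The results concern samples only: the learner is not computationally efficient. Related work is in App. A, and the proofs are in Apps. B–D.

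**Notations.** We write $\langle a,V\rangle=\sum_s a(s)V(s)$. The symbol $\tilde O$ hides logarithmic factors, and $\mathrm{poly}$ denotes a polynomial with absolute coefficients and degree.

## 2 Challenges of Summarizing Confounded Data by Value Bounds

The states form layers $\mathcal S_1,\dots,\mathcal S_H$, with $S$ states in total, followed by a terminal state of value $0$. For $s\in\mathcal S_h$, let $R(s)=H-h+1$. State $s$ has a set $\mathcal X(s)$ of at most $A$ actions. Rewards lie in a finite subset of $[0,1]$ that contains $0$ and $1$.

An *environment* $M=(\mu,T)$ consists of an initial distribution $\mu$ and the law $T(y,s'\mid s,x)$ of the reward and next state under $\mathrm{do}(x)$. We write $V^\pi_M$, $V^*_M$ and $Q^*_M$ for its value functions, and $V(\mu)=\langle\mu,V\rangle$.

The offline data follow the confounded MDP model of Li et al. (2025). At each step, fresh unobserved noise affects the demonstrator's action, the reward and the next state. Demonstrator $i$ thus reveals a law $P^{(i)}(x,y,s'\mid s)$, which we take to be zero at states it never visits. If the demonstrator plays $x$ and sees $(y,s')$, then $\mathrm{do}(x)$ gives the same outcome under the same noise. Hence $P^{(i)}(x,y,s'\mid s)\le T(y,s'\mid s,x)$ (Manski, 1990).

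**Definition 2.1 (Floor).** A *floor* is a sub-probability kernel $F(y,s'\mid s,x)$. We write $f(s,x)$ for its total mass and $\mathcal M(F)$ for the set of environments with $T\ge F$. The floor of a collection of datasets is
$$F(y,s'\mid s,x)=\max_i P^{(i)}(x,y,s'\mid s).$$

The kernels $T\ge F$ are exactly those that can produce each dataset. To produce dataset $i$, let the noise specify an action and its outcome according to $P^{(i)}$. For each other action $x$, let it specify an outcome with law proportional to $T(\cdot\mid s,x)-P^{(i)}(x,\cdot\mid s)$.

Like Li et al., we use the constraint that each dataset imposes. We do not use the further joint constraints that arise when all demonstrators are known to share one noise variable (Balke and Pearl, 1997). Our upper bound also covers that case, while our lower bound is about floors. With finite data, entrywise lower confidence bounds can serve as the floor.

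The online learner knows $F$ and runs ordinary episodes in an unknown $M\in\mathcal M(F)$. Let $N(F,\varepsilon)$ be the least number of episodes after which some learner, in every such $M$, returns with probability $0.9$ a policy with $V^\pi_M(\mu)\ge V^*_M(\mu)-\varepsilon$. Policies may be randomized and history dependent.

### 2.1 Potentials and Value Intervals

For a single dataset, the potential of Li et al. (2025, Thm. 3.1) solves
$$\phi(s)=\max_x\Big[\sum_{y,s'}F(y,s'\mid s,x)\big(y+\phi(s')\big)+\big(1-f(s,x)\big)\Big(1+\max_{\mathcal S_{h+1}}\phi\Big)\Big],\qquad s\in\mathcal S_h. \tag{1}$$
This function barely distinguishes the states of a layer, however long the horizon is.

**Proposition 2.2 (Flat Potentials).** Suppose that $F$ comes from one demonstrator and that the maximum in (1) ranges over $A\ge2$ actions at every state. Then $\phi$ varies by at most $1/(A-1)$ within each layer.

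A pointwise minimum of several such potentials obeys the same bound. One might instead pool the datasets and keep the exact interval of possible values of each $Q^*(s,x)$. This too can lose almost everything.

**Example 1 (Shared Destinations).** Let $H=2$, and let $d$ be a power of two. There are $d$ destinations in the second layer and states $s_1,\dots,s_{d-1}$ in the first. Let $B_i$ be the half of the destinations on which the $i$-th nonconstant Walsh function equals $1$. Two demonstrators produce the following floor.

| State | Action | Recorded mass | Reward | Next state |
|---|---|---|---|---|
| $s_i$ | 0 | 0.95 | 1/4 | uniform on all destinations |
| $s_i$ | 1 | 0.95 | 0 | uniform on $B_i$ |
| destination | 0 | 0.10 | 1 | terminal |
| destination | 1 | 0.95 | 0 | terminal |

At every $s_i$, each action is strictly optimal in some compatible environment, so no first-step action can be excluded. A learner that is told only the exact value intervals needs $\Omega(d/\varepsilon^2)$ episodes. We will see that $\tilde O(1/\varepsilon^2)$ episodes suffice, with only polylogarithmic dependence on $d$. Details are in App. B. $\blacksquare$

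## 3 The Tie Number of Confounded Offline Data

A floor brackets the Bellman backup between two known operators:
$$\underline{\mathcal B}V(s,x)=\sum_{y,s'}F(y,s'\mid s,x)\big(y+V(s')\big),\qquad \overline{\mathcal B}V(s,x)=\underline{\mathcal B}V(s,x)+\big(1-f(s,x)\big)R(s).$$

**Definition 3.1 (Compatible Table).** A table $Q$, with $V(s)=\max_xQ(s,x)$, is *compatible* with $F$ if $\underline{\mathcal B}V\le Q\le\overline{\mathcal B}V$. The *gap* of $(s,x)$ is $V(s)-Q(s,x)$.

For every $M\in\mathcal M(F)$, the table $Q^*_M$ is compatible. By backward induction, every compatible table satisfies $0\le Q(s,x)\le R(s)$.

**Definition 3.2 (Tie Number).** The tie number of $F$ at scale $\gamma$ is
$$\tau_\gamma(F)=\max_{Q\text{ compatible}}\ \sum_s\Big(\big|\{x: V(s)-Q(s,x)\le\gamma\}\big|-1\Big).$$

From now on, fix $\gamma\in(0,1/8]$ and put
$$\tau=\tau_\gamma(F),\qquad \rho=\lceil 8H(\tau+1)/\gamma\rceil.$$
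The *default policy* $\pi_0$ is a greedy policy for the solution of $Q=\overline{\mathcal B}V$. This is the causal Bellman equation (1), with the best next value replaced by the number of steps that remain. A *deviation* is a pair $(s,x)$ with $x\ne\pi_0(s)$.

**Lemma 3.3 (Few Deviations).** In any compatible table, at most $\rho$ deviations have gap at most $\gamma/2$.

An optimal policy therefore always lies in the class $\Pi$ of deterministic Markov policies with at most $\rho$ deviations, and $|\Pi|\le(SA+1)^\rho$.

This does not yet make learning easy. A deviation leads to new states, where further deviations must be tried, so a direct search is exponential in $\min(\rho,H)$. We need to test a policy without playing its deviations. The floor helps because other actions may be known to reach the same states.

A *routing rule* for policies $\pi_1,\dots,\pi_m$ assigns to each state a distribution over two kinds of moves: play an action, or *hand over* to an index $k\in[m]$. The rule *uses* $(s,x)$ if it can play $x$ at $s$, or can hand over at $s$ to some $k$ with $\pi_k(s)=x$.

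Place a nonnegative measure on one layer, and move it according to the rule and $F$. Mass that is handed over stops, and mass missing from $F$ disappears. The resulting *floor flow* consists of the mass $g(s,x)$ that plays $x$ at $s$ and the mass $b_k(s)$ handed to $k$ at $s$. Let $r_F(s,x)=\sum_{y,s'}yF(y,s'\mid s,x)$.

**Lemma 3.4 (Exchange).** Let $\pi_1,\dots,\pi_m$ be deterministic Markov policies, and let $a_1,\dots,a_m$ be nonnegative measures on one layer. There exist real numbers $\kappa_1,\dots,\kappa_m$ and a routing rule that uses at most $\rho$ deviations, whose floor flow from $\sum_k a_k$ satisfies
$$\sum_k\kappa_k\le\langle g,r_F\rangle,\qquad \langle a_k,V^{\pi_k}_M\rangle\le\kappa_k+\langle b_k,V^{\pi_k}_M\rangle\quad\text{for all }k\text{ and all }M\in\mathcal M(F).$$

Each policy trades its starting states for new ones and receives a side payment $\kappa_k$. No policy loses in any compatible environment, and recorded rewards cover the payments. The essential point is that the number of deviations does not grow with $m$.

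**Example 2 (Tie Number of Shared Destinations).** In Example 1, a near-tie at $s_i$ forces the destination values to correlate with the $i$-th Walsh function. By Parseval's identity, few such correlations can be large at once. This gives $\tau_{0.01}\le11$ for every $d$. $\blacksquare$

## 4 Sample-Efficient Online Learning with Relays

We use the exchange lemma to let many policies share an episode.

**Definition 4.1 (Relay).** A relay is specified by $\pi_1,\dots,\pi_m\in\Pi$ and by nonnegative *forecasts* $\hat a_k$, each supported on the states where $\pi_k$ deviates. For each $h$, let $\omega_h$ be a fixed choice of the rule in Lem. 3.4 for the restrictions of the forecasts to $\mathcal S_h$. An episode runs as follows.

- A uniformly random index is in control on arrival at the first state.
- Suppose that $k$ is in control on arrival at $s\in\mathcal S_h$. If $\pi_k(s)=\pi_0(s)$, it plays this action and keeps control. Otherwise it *releases* control to $\omega_h$, which acts from $s$ onward until it hands over.
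- An index $k'$ that receives a hand-over at $s'$ plays $\pi_{k'}(s')$, even if this is a deviation. It is then in control on arrival at the next state.

The *statistics* of a relay are its expected return $J$, the expected rewards $J_k$ on the steps played by each $k$, and the probabilities $a_k(s)$ that $k$ releases at $s$. The relay is *$\xi$-calibrated* if $|a_k(s)-\hat a_k(s)|\le\xi$ for all $k$ and $s$.

A relay uses at most $H\rho$ deviations. Its statistics nevertheless bound the values of many of its members.

**Lemma 4.2 (Relays Certify Policies).** Let $\varepsilon_0\in(0,1]$ and $\xi=\varepsilon_0/(36m^2\rho H)$. Suppose that a relay is $\xi$-calibrated in $M\in\mathcal M(F)$, where its return is $J$. Then at least $\varepsilon_0m/(8H)$ indices $k$ have the following property. For every $M'=(\mu',T')\in\mathcal M(F)$ in which the relay's statistics are within $2\xi$ of those in $M$,
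$$V^{\pi_k}_{M'}(\mu')\le J+\varepsilon_0/2.$$

Algo. 1 applies this lemma to a random sample of surviving policies. The deviation set of the resulting relay has a description much shorter than the sample. Therefore, the data collected with that set also certify a fixed fraction of *all* survivors.

The parameters are $\xi$ as above and
$$t_{\max}=\Big\lfloor\frac{16H\rho\ln(SA+1)}{\varepsilon_0}\Big\rfloor+1,\qquad \delta'=\frac{\delta}{3t_{\max}},$$
$$m=\Big\lceil\frac{128H^2}{\varepsilon_0^2}\Big(H\rho\ln(SA+1)+\ln\frac1{\delta'}\Big)\Big\rceil,\qquad n=\Big\lceil\frac{\ln(2m\rho/\delta')}{2\xi^2}\Big\rceil .$$
For a set $Z$ of deviations, let $\mathcal R(Z)$ be the set of relays of $m$ policies that have forecasts in $\{0,\frac1n,\dots,1\}$ and whose rules use only deviations in $Z$.

> **Algorithm 1: Relay Elimination** (accuracy $\varepsilon_0$, failure probability $\delta$)
>
> Initially every policy in $\Pi$ survives. For $t=1,\dots,t_{\max}$, while survivors remain:
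>
> 1. Draw $\pi_1,\dots,\pi_m$ independently and uniformly from the survivors.
> 2. For each layer $h$ in order, run the relay built so far up to layer $h$ for $n$ episodes. Set the forecasts on $\mathcal S_h$ to the observed release frequencies.
> 3. Let $Z$ be the set of deviations used by this relay. Estimate all statistics of all relays in $\mathcal R(Z)$ to within $\xi$, using Lem. C.3 with failure probability $\delta'$. Let $v_t$ be the largest estimated return.
> 4. Delete each $\pi$ whose value is at most $v_t+3\varepsilon_0/4$ in every $M'\in\mathcal M(F)$ that matches these estimates to within $\xi$.
>
> Return $\max_t v_t$.

**Proposition 4.3 (Estimating the Optimal Value).** With probability at least $1-\delta$, Algo. 1 estimates $V^*_M(\mu)$ to within $\varepsilon_0$. It uses $\mathrm{poly}(\rho,H,1/\varepsilon_0,\log(SA/\delta))$ episodes. The same holds when episodes start from an unknown distribution on a later layer.

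The final learner calls this procedure only at accuracy of order $\gamma$. An *exam* of a state $s$ estimates every $Q^*_M(s,x)$ to within $\gamma/8$, using episodes that arrive at $s$. For each $x$, it plays $x$, estimates the mean immediate reward, and runs Algo. 1 on the remainder of the episodes. Both estimates have accuracy $\gamma/16$. An exam with failure probability $\delta/(4S)$ needs at most
$$n_0=A\cdot\mathrm{poly}\big(\rho,H,1/\gamma,\log(SA/\delta)\big)$$
arrivals.

> **Algorithm 2: Examine and Learn** (accuracy $\varepsilon$, failure probability $\delta$)
>
> Set $\alpha=\varepsilon/(6H\rho^2)$ and $\Lambda=2(\rho+1)^2H$. At each state, initially admit only the default action.
>
> 1. For $h=1,\dots,H$:
>    - Let $Z$ be the set of admitted deviations. Compute a covering policy $\sigma$ for $Z$ by Lem. C.1, with parameters $\alpha$ and $\delta/(4H)$.
>    - For $\lceil(2n_0+8\ln(4S/\delta))\Lambda/\alpha\rceil$ episodes, follow $\sigma$ to layer $h$. Give the rest of the episode to the exam of the state reached.
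>    - At each state with at least $n_0$ arrivals, admit exactly the actions whose estimates are within $\gamma/4$ of the largest.
> 2. Learn an $\varepsilon/2$-optimal policy over the admitted actions by Lem. C.2, with failure probability $\delta/4$.

**Theorem 4.4 (Sample Complexity of Algo. 2).** Let $F$ be any floor, $M\in\mathcal M(F)$, and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algo. 2 returns an $\varepsilon$-optimal policy after at most
$$\tilde O\!\left(\frac{H^2\tau}{\varepsilon^2}\right)+\frac{A}{\varepsilon}\,\mathrm{poly}\!\left(\tau,H,\frac1\gamma,\log\frac{SA}{\varepsilon\delta}\right)$$
episodes. With $\varepsilon=\sqrt{A/K}$ and Step 2 continued to episode $K>A$, its regret is at most $\sqrt{AK}\,\mathrm{poly}(\tau,H,1/\gamma,\log(SAK/\delta))$, with the same probability.

Without data, $\tau=\sum_s(|\mathcal X(s)|-1)$, and the leading term is the tabular minimax rate $H^2SA/\varepsilon^2$. (Recall that $S$ counts the states of all layers.) With data, $\tau$ takes the place of $SA$, and $S$ enters the remainder only through logarithms.

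## 5 A Lower Bound for Every Dataset

The tie number cannot give a lower bound without some slack, since a fully recorded environment may have many ties and still require no learning. We therefore discount the floor by a small constant fraction.

We also allow outcomes that the demonstrators never recorded. A floor has *spare states* if each layer contains three single-action states that $F$ never enters and on which $F$ vanishes. Adding them to a floor does not change its tie number.

**Theorem 5.1 (Lower Bound).** Let $F$ be any floor with spare states, and let $\varepsilon\le\gamma/16$. For any compatible table, let $X_s$ be the set of actions at $s$ with gap at most $\gamma$. Then
$$N\big((1-4\gamma)F,\varepsilon\big)\ \ge\ \frac{\gamma^3}{2^{11}\varepsilon^2}\sum_{s:\,|X_s|\ge2}R(s)^2\,|X_s| .$$
In particular, the left side is at least $\gamma^3\tau_\gamma(F)/(2^{11}\varepsilon^2)$.

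If a constant fraction of the ties lie in the first half of the episode, the bound is $\Omega(\gamma^3H^2\tau/\varepsilon^2)$. It then matches Thm. 4.4 in $H$ as well. Moreover, for all but a few discount levels, the two theorems match on one and the same floor.

**Corollary 5.2 (Characterization).** Let $F$ have spare states, and put $F_i=(1-4\gamma)^iF$ and $t_i=\tau_\gamma(F_i)$. For all but $1+\log_2(SA)$ integers $i\ge1$, and for all $\varepsilon\le\gamma/16$,
$$\frac{\gamma^3t_i}{2^{12}\varepsilon^2}\ \le\ N(F_i,\varepsilon)\ \le\ \tilde O\Big(\frac{H^2t_i}{\varepsilon^2}\Big)+\frac A\varepsilon\,\mathrm{poly}\Big(t_i,H,\frac1\gamma,\log\frac{SA}\varepsilon\Big).$$

**Corollary 5.3 (One Demonstrator).** If $F$ comes from a single demonstrator, then $\tau_\gamma(F)=\sum_s(|\mathcal X(s)|-1)$, just as without data. Suppose also that $F$ has spare states, the layers have equal size at least four, and all other states have $A\ge2$ actions. Then $N((1-4\gamma)F,\varepsilon)=\Omega(\gamma^3H^2SA/\varepsilon^2)$ for $\varepsilon\le\gamma/16$.

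The reason is that one demonstrator can never refute the hypothesis that actions have no effect.

## 6 Conclusion

We have shown that the tie number measures the exploration that confounded offline data leave to be done. It replaces the number of state-action pairs in the minimax rate, and it can be far smaller than any count based on value bounds. Reducing it requires demonstrators that behave differently, and exploiting it can require their recorded transitions rather than a potential.

Three questions remain open. The first is whether a polynomial-time learner can attain Thm. 4.4. The second is whether the regret can scale as $\sqrt{\tau K}$ with no polynomial dependence on $S$. The third is how much more is gained from the joint constraints of a shared confounder.

## A Related Work

**Confounded Data for Online Learning.** Causal bounds have been used in bandits (Zhang and Bareinboim, 2017; Gong et al., 2023), in dynamic treatment regimes (Zhang and Bareinboim, 2019), and in MDPs (Li et al., 2025). We take the model and the causal Bellman equation from the last of these. Wang et al. (2021) assume that the confounding can be removed by adjustment.

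**Shaping and Advice.** Potential-based shaping is due to Ng et al. (1999). The closest sample-efficiency results are those of Gupta et al. (2022), Golowich and Moitra (2022), and Reboul and Halconruy (2025). Their bounds count the states or pairs that given value predictions fail to exclude. That count can be of order $d$ in Example 1, where $\tau\le11$. Xu et al. (2021) showed that multiple optimal actions in the true environment raise gap-dependent regret. Step 2 of Algo. 2 follows their idea of skipping over decided states.

**Large State Spaces.** General upper bounds for model classes (Foster et al., 2021) include an estimation cost for the class, which for $\mathcal M(F)$ typically grows with $S$. Jia et al. (2023) learn policy classes that have bounded spanning capacity and a sunflower structure. Our class $\Pi$ has the second property, but its spanning capacity can be exponential in $\min(\rho,H)$.

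**Techniques.** Taking a maximum of value functions, as in the proof of Lem. 3.4, is familiar from generalized policy improvement (Barreto et al., 2017). The minimax step there is in the spirit of complete class theorems. The passage from a sample to all survivors is an Occam argument (Blumer et al., 1987). Lem. C.3 adapts the trajectory reuse of Kearns et al. (1999) and Jia et al. (2023). The lower bound uses the change of measure of Auer et al. (2002) and the waiting states of Domingues et al. (2021).

## B Shared Destinations Example Details

At each $s_i$, the two demonstrators play action 0 with probabilities $0.95$ and $0.05$. At each destination, they play action 0 with probabilities $0.10$ and $0.05$. Given the action, outcomes follow the table. The entrywise maximum is the stated floor.

At a destination, action 1 has value at most $0.05$, and action 0 has an arbitrary value $v\in[0.1,1]$. There is thus no near-tie there at scale $0.01$.

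Let $c_i$ be the mean of $v$ on $B_i$ minus its overall mean, which is the $i$-th Walsh coefficient of $v$. The unrecorded mass at $s_i$ is worth between $0$ and $0.1$, so
$$\big|Q(s_i,1)-Q(s_i,0)-0.95(c_i-1/4)\big|\le0.1 .$$
A near-tie therefore requires $c_i\ge0.134$. Since $\sum_ic_i^2=\mathrm{Var}(v)\le0.45^2$, there are at most $11$ near-ties.

A constant $v$ makes action 0 strictly optimal. Taking $v=1$ on $B_i$ and $v=0.1$ elsewhere gives $c_i=0.45$, which makes action 1 strictly optimal at $s_i$.

Both value intervals at $s_i$ contain $[0.4,1]$. The intervals alone thus allow every environment with $v\equiv0.1$ and independent Bernoulli first-step rewards with means near $1/2$. These are $d-1$ unrelated two-armed bandits, which require $\Omega(d/\varepsilon^2)$ episodes for small $\varepsilon$ by the standard bound.

## C Useful Results for Proofs

Let $Z$ be a set of at most $d$ deviations, where $d\ge1$. We use the following terms.

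- A *$Z$-policy* plays only default actions and pairs in $Z$.
- A *junction* is a state that occurs in $Z$.
- A *junction pair* is a junction together with an action allowed there. There are at most $2d$ of them.
- A *segment* runs from a junction pair, or from the start of an episode, to the next junction or the end. Its law does not depend on the $Z$-policy.

We write $P^\pi(\cdot)$ for the probability of visiting a state or a pair.

**Lemma C.1 (Covering Policy).** Let $\Lambda=2(d+1)^2H$. Using $\mathrm{poly}(d,H,\log\frac1{\alpha\delta})/\alpha$ episodes, one can find a $Z$-policy $\sigma$ such that, with probability at least $1-\delta$,
$$P^\pi(j)\le\Lambda P^\sigma(j)+\alpha\qquad\text{for all $Z$-policies $\pi$ and junction pairs $j$.}$$

*Proof.* We use Thm. 3.3 of Jin et al. (2020). In an MDP with $S'$ states, $A'$ actions and horizon $H$, their algorithm spends $\mathrm{poly}(S',A',H,\log\frac1{\beta\delta})/\beta$ episodes. With probability $1-\delta$, it finds a mixture $\sigma$ with $P^\pi_t(z,x)\le2S'A'H\,P^\sigma_t(z,x)$ for all $\pi$ and $x$, whenever some policy reaches $z$ at time $t$ with probability at least $\beta$.

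Apply this to the MDP whose states are the junctions and an absorbing state, and whose transitions are the segments. Here $S',A'\le d+1$, after padding action sets with copies. Take $\beta=\alpha/H$ and sum over $t$. $\square$

**Lemma C.2 (Learning with Few Choices).** Suppose that the admitted action sets $\hat X(s)$ satisfy $\sum_s(|\hat X(s)|-1)\le\tau$. There is a learner whose regret against the best admitted policy is $\tilde O(H\sqrt{\tau K}+H\tau^2)$ with probability at least $1-\delta$. The uniform mixture of its policies is thus $\varepsilon$-optimal among admitted policies after $\tilde O(H^2\tau/\varepsilon^2+H\tau^2/\varepsilon)$ episodes.

*Proof.* We use Thm. 1 of Zhang, Ji and Du (2021). In a stationary episodic MDP with $S'$ states, $A'$ actions, horizon $H'$, and nonnegative rewards that total at most $1$, their algorithm has regret $O\big((\sqrt{S'A'K}+S'^2A')\,\mathrm{polylog}(S'A'H'K/\delta)\big)$ with probability $1-\delta$.

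We may assume $\tau\ge1$. Replace each state that has $q\ge2$ admitted actions by a chain of $q-1$ binary choice nodes. Absorb all forced steps into the transitions, and add a fixed start node.

In each episode, draw a uniform step $D\in[H]$ that is hidden from the algorithm. After step $D$, move with probability $y_D$ to a node that pays $1$ once. In either case, finish at an absorbing node. Given arrival at a choice node of layer $h$, the step $D$ is uniform on $\{h,\dots,H\}$, so the process is Markov.

This MDP has at most $\tau+3$ states, two actions, and horizon $\tau+3$. Each of its policies defines an admitted policy of the original environment, whose value is exactly $H$ times larger. Apply the cited theorem. $\square$

**Lemma C.3 (Reusing Segments).** Consider $L$ quantities, each the expectation under some $Z$-policy of a $[0,H]$-valued function of the episode and the policy's coins. With probability at least $1-\delta$, all of them can be estimated to within $\xi\le1$ from $\mathrm{poly}(d,H,1/\xi,\log(L/\delta))$ episodes.

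*Proof.* Put $\alpha=\xi/(16dH)$ and $q=\lceil CH^2\xi^{-2}\ln(2L/\delta)\rceil$ for a large constant $C$. Call a junction pair *reachable* if some $Z$-policy visits it with probability at least $2\alpha$.

The policy of Lem. C.1 visits each reachable pair with probability at least $\alpha/\Lambda$. Run it for $O((q+\log(d/\delta))\Lambda/\alpha)$ fresh episodes. By a Chernoff bound, with high probability this yields $q$ segments from the start and from each reachable pair. Regard the collected segments as prefixes of independent infinite i.i.d. lists, one for each junction pair and one for the start.

For a given policy, simulate $q$ episodes with fresh coins. Let the $i$-th episode use the $i$-th entry of each list. An episode visits each pair at most once, so the simulated episodes are i.i.d. and have the true law.

Each simulated episode meets an unreachable pair with probability at most $4d\alpha=\xi/(4H)$. By Hoeffding's inequality and a union bound, two facts hold for all $L$ quantities. The simulated average is within $\xi/2$ of the truth, and at most a fraction $\xi/(2H)$ of the episodes meet an unreachable pair.

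The estimator scores an episode as zero if it needs a segment that was not collected. This changes the average by at most $\xi/2$. $\square$

## D Proof Details

### D.1 Flat Potentials (Prop. 2.2)

Let $\Delta_h$ be the variation of $\phi$ on layer $h$, with $\Delta_{H+1}=0$. Let $c=1+\max_{\mathcal S_{h+1}}\phi$, so that $\phi\le c$ on $\mathcal S_h$.

With one demonstrator, $\sum_xf(s,x)\le1$, so some action has $f(s,x)\le1/A$. That action gives $\phi(s)\ge c-(1+\Delta_{h+1})/A$. Hence $\Delta_h\le(1+\Delta_{h+1})/A$, and induction gives $\Delta_h\le1/(A-1)$. $\square$

### D.2 Few Deviations (Lem. 3.3)

Let $u(s,x)=(1-f(s,x))R(s)$. The compatible tables are exactly the solutions $Q^\theta$ of $Q=\underline{\mathcal B}V+\theta$ with $0\le\theta\le u$. If $|\theta-\theta'|\le cu$, backward induction gives
$$|Q^\theta-Q^{\theta'}|\le fc(R-1)+(1-f)cR\le cR.$$
Given a table $Q^\theta$, put $\theta_t=(1-t)u+t\theta$ for $t\in[0,1]$. All gaps along this path are $2H$-Lipschitz in $t$, and $\pi_0$ is greedy at $t=0$.

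Call $(s,x)$ *contested at $t$* if $x$ and another action at $s$ both have gap at most $\gamma$. At each $t$, at most $2\tau$ pairs are contested.

Let $(s,x)$ be a deviation with gap at most $\gamma/2$ at $t=1$. We claim that at some time, $x$ and another action both have gap at most $\gamma/2$. If this fails at $t=1$, then $x$ is the unique maximizer there. It is not the unique maximizer at $t=0$, so by continuity it ties for the maximum at some time. This proves the claim.

The pair is therefore contested on an interval of length at least $\gamma/(4H)$. Integrating over $t$ shows that there are at most $8H\tau/\gamma\le\rho$ such deviations. $\square$

### D.3 Exchange (Lem. 3.4)

**A zero-sum game.** Put $a=\sum_ka_k$. Let $\mathcal G$ be the polytope of nonnegative $(g,b)$ such that, for all $s$,
$$\sum_xg(s,x)+\sum_kb_k(s)=a(s)+\sum_{z,x,y}g(z,x)F(y,s\mid z,x). \tag{2}$$
Each point of $\mathcal G$ is the floor flow of a routing rule. At a state with positive mass, this rule chooses moves in proportion to $(g,b)$. Elsewhere it plays the default action.

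Let $\mathcal V_k$ be the set of functions with
$$0\le V(s)\le\overline{\mathcal B}V(s,\pi_k(s))\qquad\text{for all }s.$$
Backward induction gives $V\le R$, so $\mathcal V_k$ is a compact polytope. It contains $V^{\pi_k}_M$ for every $M\in\mathcal M(F)$. Consider the payoff
$$\Phi(g,b;V_1,\dots,V_m)=\langle g,r_F\rangle+\sum_k\langle b_k-a_k,V_k\rangle,$$
maximized over $\mathcal G$ and minimized over $\prod_k\mathcal V_k$. It is affine in each player's variable, so it has a saddle point. Fix one, and denote it by $(g,b;V_1,\dots,V_m)$.

The value of the game is nonnegative, because handing each $a_k$ to $k$ immediately gives $\Phi=0$. Define
$$\kappa_k=\max_{V\in\mathcal V_k}\langle a_k-b_k,V\rangle .$$
The second inequality of the lemma holds by definition. The first holds because $\langle g,r_F\rangle-\sum_k\kappa_k$ is the value of the game.

**Counting deviations.** Define, backward over the layers,
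$$Q(s,x)=\max\Big\{\underline{\mathcal B}W(s,x),\ \max_{k:\,\pi_k(s)=x}V_k(s)\Big\},\qquad W(s)=\max_xQ(s,x),$$
where an empty maximum is ignored. Then $W\ge V_k$ for every $k$. If $\pi_k(s)=x$, monotonicity gives
$$V_k(s)\le\overline{\mathcal B}V_k(s,x)\le\overline{\mathcal B}W(s,x).$$
Hence $\underline{\mathcal B}W\le Q\le\overline{\mathcal B}W$, so $Q$ is compatible.

Multiply (2) by $W(s)$ and sum over $s$. For any $(g',b')\in\mathcal G$, this gives
$$\langle g',r_F\rangle+\sum_k\langle b'_k,V_k\rangle=\langle a,W\rangle-\sum_{s,x}g'(s,x)\big(W(s)-\underline{\mathcal B}W(s,x)\big)-\sum_k\langle b'_k,W-V_k\rangle .$$
All subtracted terms are nonnegative. They vanish for a rule that always takes a move attaining $W(s)$. The flow $(g,b)$ is a best response to $(V_k)$, so they vanish for it too.

Thus $g(s,x)>0$ implies $Q(s,x)=W(s)$, and $b_k(s)>0$ implies $Q(s,\pi_k(s))=W(s)$. Every deviation that the rule uses has gap zero in the single compatible table $Q$. By Lem. 3.3, there are at most $\rho$ of them. $\square$

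### D.4 Relays Certify Policies (Lem. 4.2)

Let $(g_h,b_{k,h},\kappa_{k,h})$ be the flow and payments belonging to $\omega_h$, and put $\kappa_k=\sum_h\kappa_{k,h}$. These quantities do not depend on the environment.

**Two inequalities valid in every compatible environment.** Fix any environment in $\mathcal M(F)$, and evaluate all statistics there. Write $V=V^{\pi_k}$ and $e=\sum_l\|a_l-\hat a_l\|_1$. Let $\tilde b_k(s)$ be the true probability of a hand-over to $k$ at $s$.

Let $p_k(s)$ be the probability that $k$ plays a step at $s$, and let $P_k$ be the state transition matrix of $\pi_k$. By the definition of a relay,
$$p_k=\mu/m+p_kP_k-a_k+\tilde b_k .$$
Pair this identity with $V$. Since $V-P_kV$ is the mean reward of $\pi_k$,
$$V(\mu)/m=J_k+\langle a_k,V\rangle-\langle\tilde b_k,V\rangle. \tag{3}$$

Because $T\ge F$, induction over layers shows that the true flow of $\omega_h$ dominates its floor flow from the same starting measure $\sum_la_l|_{\mathcal S_h}$. Floor flows are linear in the starting measure. One unit of starting mass produces at most one unit of hand-overs and at most $H$ reward. Replacing the true starting measures by the forecasts, and using $0\le V\le H$, we obtain
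$$\langle\tilde b_k,V\rangle\ge\sum_h\langle b_{k,h},V\rangle-He,\qquad J-\sum_kJ_k\ge\sum_h\langle g_h,r_F\rangle-He.$$
Also $\langle a_k,V\rangle\le\langle\hat a_k,V\rangle+He$. Combining these with (3) and Lem. 3.4 gives
$$V^{\pi_k}(\mu)\le m\,(J_k+\kappa_k+2He),\qquad \sum_k(J_k+\kappa_k)\le J+He. \tag{4}$$

**Conclusion.** Now let $J$ and $J_k$ denote the statistics in $M$, where $e\le m\rho\xi$. Put
$$C_k=m(J_k+\kappa_k)+8m^2\rho H\xi .$$
In any $M'$ as in the lemma, $e\le3m\rho\xi$, and the reward of $k$ is at most $J_k+2\xi$. The first part of (4) then gives $V^{\pi_k}_{M'}(\mu')\le C_k$. Taking $M'=M$ shows that $C_k\ge0$.

The second part of (4), applied in $M$, gives
$$\frac1m\sum_kC_k\le J+9m^2\rho H\xi=J+\varepsilon_0/4.$$
By Markov's inequality, the fraction of indices with $C_k\le J+\varepsilon_0/2$ is at least
$$\frac{\varepsilon_0/4}{J+\varepsilon_0/2}\ge\frac{\varepsilon_0}{8H}.\qquad\square$$

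### D.5 Estimating the Optimal Value (Prop. 4.3)

Consider a set $Z$ of at most $H\rho$ deviations for which $\mathcal R(Z)$ is nonempty. Let $v(Z)$ be the largest true return of a relay in $\mathcal R(Z)$.

Let $E(Z)$ be the set of $\pi\in\Pi$ whose value is at most $v(Z)+\varepsilon_0/2$ in every $M'\in\mathcal M(F)$ whose statistics on $\mathcal R(Z)$ are within $2\xi$ of the true ones. The sets $E(Z)$ do not depend on the run of the algorithm, and there are at most $(SA+1)^{H\rho}$ of them.

Condition on the history before a round. Each of the following events fails with probability at most $\delta'$.

1. For all $Z$ simultaneously, the fraction of survivors in $E(Z)$ is at least the fraction of $\pi_1,\dots,\pi_m$ in $E(Z)$ minus $\varepsilon_0/(16H)$. This follows from Hoeffding's inequality, a union bound, and the choice of $m$.
2. The relay is $\xi$-calibrated. Release probabilities on layer $h$ depend only on the rules of earlier layers, so Hoeffding's inequality applies to each of the at most $m\rho$ forecasts.
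3. All estimates in Step 3 are accurate to within $\xi$, by Lem. C.3.

Assume that these events hold in every round. The round's own relay belongs to $\mathcal R(Z)$. By Lem. 4.2, at least a fraction $\varepsilon_0/(8H)$ of the sampled policies lie in $E(Z)$. Hence at least a fraction $\varepsilon_0/(16H)$ of the survivors do.

An environment that matches the estimates has statistics within $2\xi$ of the truth, and $v(Z)\le v_t+\varepsilon_0/4$. Step 4 therefore deletes all of $E(Z)$. Since $|\Pi|\exp(-t_{\max}\varepsilon_0/(16H))<1$, every policy is eventually deleted.

By Lem. 3.3, $\Pi$ contains an optimal policy. The true environment matches the estimates, so in the round that deletes this policy, $V^*_M(\mu)\le v_t+3\varepsilon_0/4$. In every round, $v_t\le V^*_M(\mu)+\xi$. The output is thus accurate to within $\varepsilon_0$.

Finally, $\ln|\mathcal R(Z)|\le m\rho\ln\big((SA+1)(n+1)\big)$, and each relay has at most $1+m+m\rho$ statistics. Each round therefore uses polynomially many episodes. No step of the argument requires $\mu$ to lie on the first layer. $\square$

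### D.6 Sample Complexity (Thm. 4.4)

Given arrival at $s$, the rest of an episode is independent of how $s$ was reached. We may therefore give each exam its own independent stream of randomness, which defines its result whether or not it is completed.

With probability at least $1-\delta$, all of the following hold.

- Every exam is accurate.
- Every covering policy is valid.
- Every state $s\in\mathcal S_h$ with $P^\sigma(s)\ge\alpha/\Lambda$ at stage $h$ receives at least $n_0$ arrivals. This follows from a Chernoff bound.
- Step 2 succeeds.

At an examined state, all optimal actions are admitted, and every admitted action has true gap at most $\gamma/2$. By Lem. 3.3, $|Z|\le\rho$ throughout. By Def. 3.2, $\sum_s(|\hat X(s)|-1)\le\tau$. These two facts justify the calls to Lems. C.1 and C.2.

Let $s\in\mathcal S_h$ be unexamined, and consider the set $Z$ of stage $h$. Let $q_j(s)$ be the probability that a segment from the junction pair $j$ passes through $s$. Define $q_{\rm start}(s)$ likewise. For every $Z$-policy $\pi$,
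$$P^\pi(s)=q_{\rm start}(s)+\sum_jP^\pi(j)q_j(s)\le\Lambda P^\sigma(s)+2\rho\alpha\le3\rho\alpha .$$
Later stages do not change the earlier layers, so this bound holds for every finally admitted policy.

Take an optimal $\pi^*\in\Pi$. Let $\pi^\circ$ follow $\pi^*$ at examined states and $\pi_0$ elsewhere, so that $\pi^\circ$ is admitted. The two policies differ at no more than $\rho$ states, all of them unexamined. Coupling them until the first such state gives
$$V^*_M(\mu)-V^{\pi^\circ}_M(\mu)\le H\rho\cdot3\rho\alpha=\varepsilon/2 .$$
Step 2 loses at most another $\varepsilon/2$.

Step 1 uses $(A/\varepsilon)\,\mathrm{poly}(\tau,H,1/\gamma,\log\frac{SA}{\varepsilon\delta})$ episodes, and Lem. C.2 bounds Step 2. This proves the sample bound.

For the regret, charge $H$ for each episode of Step 1. For Step 2, charge $\varepsilon K/2$ plus the regret in Lem. C.2. Setting $\varepsilon=\sqrt{A/K}$ gives the claim. $\square$

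### D.7 Lower Bound (Thm. 5.1)

Put $\eta=4\gamma\le1/2$, $\Delta=8\varepsilon\le\gamma/2$ and $F'=(1-\eta)F$. Primed operators refer to $F'$. Let $Q$ be the given table, and call $s$ *tied* if $|X_s|\ge2$. We may assume that a tied state exists.

**Creating room.** Let $Q'=(1-\eta)Q+\eta R/2$ and $V'=\max_xQ'$. We have
$$\underline{\mathcal B}'V'\le(1-\eta)\big(\underline{\mathcal B}V+\eta(R-1)/2\big).$$
Since $Q\ge\underline{\mathcal B}V$, it follows that
$$Q'-\underline{\mathcal B}'V'\ \ge\ \zeta:=\frac\eta2+\frac{\eta^2(R-1)}2 .$$
The substitution $y\mapsto1-y$, $V\mapsto R-V$, $Q\mapsto R-Q$ exchanges the lower and upper constraints. The same computation therefore gives $\overline{\mathcal B}'V'-Q'\ge\zeta$. Note that $\zeta\ge2\gamma$ and $\zeta\ge\eta^2R/2$.

**Hard environments.** At each tied state, draw $I_s$ uniformly from $X_s$, independently of the others. Set $Q^I(s,I_s)=V'(s)$, and set $Q^I(s,x)=V'(s)-\Delta$ for the other $x\in X_s$. Elsewhere, set $Q^I=Q'$.

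Then $\max_xQ^I=V'$ and $|Q^I-Q'|\le\gamma\le\zeta/2$. Actions outside $X_s$ have gap greater than $(1-\eta)\gamma\ge\Delta$. At a tied state, every action except $I_s$ thus has gap at least $\Delta$.

Call the three spare states of each layer *good*, *bad* and *waiting*. Good states pay $1$ and lead to good states. Bad states pay $0$ and lead to bad states.

At a non-spare pair, put $\theta=Q^I-\underline{\mathcal B}'V'$ and complete $F'$ to a kernel as follows. Add mass $\theta/R$ to the outcome $(1,\text{good})$, and add the remaining mass to $(0,\text{bad})$. In the last layer, both next states are terminal. Each added mass is at least $\zeta/(2R)\ge\eta^2/4$. By backward induction, the optimal table on the non-spare states is $Q^I$.

For tied $s$, define
$$n_s=\frac{\eta^2R(s)^2|X_s|}{256\Delta^2},\qquad n_*=\sum_sn_s,\qquad\nu(s)=\frac{n_s}{n_*}.$$
Choose $\mu$ and zero-reward transitions of the waiting states so that the first non-spare state of an episode has law $\nu$. The resulting environment lies in $\mathcal M(F')$.

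**The learner's error.** Suppose that a learner uses at most $\eta n_*/8$ episodes. Let $p_s(x)$ be the probability that its output plays $x$ when $s$ is the first non-spare state. The output loses at least $\Delta D$, where
$$D=\sum_s\nu(s)\big(1-p_s(I_s)\big)\in[0,1].$$

Let $N_s$ count the visits to $s$ during learning. Each step from a non-spare state leaves the non-spare states permanently with probability at least $\eta$. Hence $\sum_s\mathbb E N_s\le n_*/8$, and Markov's inequality gives
$$\sum_s\nu(s)\Pr(N_s>n_s)\le1/8. \tag{5}$$

Fix a tied state $s$ and the indices of all other states. Let $\mathbb E_x$ refer to the environment with $I_s=x$. Let $\mathbb E_0$ refer to the environment in which every action of $X_s$ has the kernel corresponding to the value $V'(s)-\Delta$.

These two environments differ only at $(s,x)$, where mass $\Delta/R(s)$ moves between two outcomes of probability at least $\eta^2/4$. Bounding relative entropy by $\chi^2$, one play contributes at most $8\Delta^2/(\eta^2R(s)^2)$.

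The variable $G_x=p_s(x)\mathbf 1\{N_s\le n_s\}$ is determined by the run stopped just before the number of plays at $s$ exceeds $n_s$. Moreover, $\sum_x\mathbb E_0G_x\le1$. The chain rule for the stopped run, followed by the inequalities of Pinsker and Jensen, gives
$$\frac1{|X_s|}\sum_{x\in X_s}\mathbb E_xG_x\le\frac1{|X_s|}+\sqrt{\frac{4n_s\Delta^2}{\eta^2R(s)^2|X_s|}}\le\frac12+\frac18 .$$
Together with (5), this yields $\mathbb ED\ge1/4$, and so $\Pr(D>1/8)\ge1/7$.

For some $I$, the learner therefore loses more than $\Delta/8=\varepsilon$ with probability greater than $0.1$. Hence $N(F',\varepsilon)>\eta n_*/8$. Substituting $\eta=4\gamma$ and $\Delta=8\varepsilon$ gives the stated bound. $\square$

### D.8 Corollaries

**Corol. 5.2.** A compatible table satisfies $0\le\underline{\mathcal B}V\le Q\le\overline{\mathcal B}V\le R$. Multiplying the floor by $\lambda\le1$ changes the two backups to $\lambda\underline{\mathcal B}V$ and $\lambda\overline{\mathcal B}V+(1-\lambda)R$, so the table stays compatible.

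The integers $t_i$ are therefore nondecreasing, and they are at most $SA$. Thus $t_i>2t_{i-1}$ for at most $1+\log_2(SA)$ indices. For every other $i$, apply Thm. 5.1 to $F_{i-1}$ and Thm. 4.4 to $F_i$. $\square$

**Corol. 5.3.** At states that the demonstrator visits, put $T(\cdot\mid s,x)=\sum_{x'}P^{(1)}(x',\cdot\mid s)$ for every $x$. At the other states, take any kernel that does not depend on the action. Then $T\ge F$, and all actions tie at every state. This gives the value of $\tau_\gamma(F)$, and Thm. 5.1 applied to this table gives the lower bound. $\square$
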